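# Learning in Society: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camargo (2006) studies a continuum of agents who face the same two-armed bandit and who see, in each period, the action of a randomly drawn partner. He proves that if their priors are diverse enough, then in every perfect Bayesian equilibrium the share of agents using the better arm tends to one. This paper gives a short, self-contained proof. One deviation shows that an agent uses an inferior arm only while he has substantial doubts about the state. One telescoping sum bounds how long such doubts can last. The theorem follows by examining the lowest-paying mistake that survives in the long run. The proof needs no Bellman equation, martingale convergence theorem, or law of large numbers, and it covers any finite number of arms, with ties allowed.

JEL Classification: C73, D82, D83.

Key words: Bandit Problems, Social Learning, Hellinger Affinity.

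## 1 Introduction

A decision maker who learns about an alternative only by trying it may abandon the best one after a run of bad luck (Rothschild, 1974). Camargo (2006, Theorem 2) shows that a large society escapes this fate, provided that its members start from diverse priors and see one another's choices. They need not see one another's payoffs. The purpose of this paper is to prove that theorem by elementary means.

Suppose that action $j$ is in fact worse than action $k$. An agent can have two reasons for choosing $j$ all the same: he may doubt what the type of $j$ is, or he may suspect that $k$ is worse than $j$. Choosing $j$ wears down the first doubt. Meeting other agents wears down the second, unless society keeps using $k$ in some state where $k$ is worse than $j$. But that would be a lasting mistake with an even lower reward. So there is no lowest-paying lasting mistake, and hence there is none at all.

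The original proof treats two arms. It relies on non-stationary dynamic programming, a consistency result of Aoyagi (1998), a stopping argument adapted from Banks and Sundaram (1992), a continuity theorem for conditional expectations, and the strong law of large numbers. The journal version, Camargo (2014), treats multi-armed bandits. It first proves that society conforms in the long run and then derives efficiency from conformity.[^1] Rosenberg, Solan, and Vieille (2009) show, for general games with informational externalities, that the motive to experiment disappears, and they give conditions for consensus. Cunha and Monte (2023) obtain complete learning from diverse preferences. The proof below does not pass through conformity or consensus, and it never takes a limit of beliefs. A single inequality shows both that the best action survives and that the others die out.

Several ingredients are borrowed. Two ideas are Camargo's: confident agents keep the best action alive, and mistakes can be eliminated from the lowest reward upward. The first has a precursor in Bala and Goyal (1998). Our deviation uses the observation, familiar from Blackwell (1953), that an agent can simulate a signal whose law he knows. It does the job of Camargo's Theorem 1. Square roots of likelihood ratios go back to Kakutani (1948). Walker (2004) uses them to prove Bayesian consistency, and Zhao (2026) uses Hellinger affinities in sequential social learning. The contribution here is to combine the deviation and the square roots into the estimate of Theorem 1, and to show that this estimate suffices.

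Section 2 recalls the model and Section 3 defines equilibrium. Section 4 proves the estimate for one agent, Section 5 proves the main theorem, and Section 6 concludes. An appendix checks that our definition of equilibrium covers Camargo's.

**Conventions and one fact.** The indicator of an event $D$ is $I_D$. The *affinity* of two probability measures $\lambda,\lambda'$, with densities $p,p'$ relative to a common measure, is
$$\rho(\lambda,\lambda')=\int\sqrt{pp'}=1-\tfrac12\int\big(\sqrt p-\sqrt{p'}\big)^2 .$$
Thus $0\le\rho\le1$, and $\rho=1$ only if $\lambda=\lambda'$.

[^1]: This description of the journal version is based on its abstract. Numbered results attributed to Camargo always refer to the 2006 text.

## 2 The Model

Agents are indexed by $i\in[0,1]$, with Lebesgue measure, and share a discount factor $\beta\in[0,1)$. In each period $t=0,1,\dots$, an agent picks an action $a_t\in A=\{1,\dots,N\}$, privately sees an outcome $y_t$ in a Polish space $Y$, and earns $r(a_t,y_t)$. He then sees the current action $b_t$ of an anonymous partner drawn at random. The action $a_0$ is drawn uniformly.

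The unknown state $\theta=(\theta_1,\dots,\theta_N)$ lies in a finite set $\Theta=\Theta_1\times\dots\times\Theta_N$ and is common to all agents. The outcome of action $j$ has law $\mu_j(\theta_j)$, and distinct types $\theta_j$ give distinct laws. Let $g_j(\cdot,\theta_j)$ be the density of $\mu_j(\theta_j)$ relative to the sum of all these laws. The expected reward
$$r_j(\theta)=\int r(j,y)\,\mu_j(dy|\theta_j)$$
depends on $\theta$ only through $\theta_j$.

Let $\Pi^d$ be the set of product probability measures on $\Theta$. Agent $i$ has prior $\Phi(i)\in\Pi^d$, where $\Phi$ is measurable.

ASSUMPTION 1. *The reward function is measurable and bounded.*

ASSUMPTION 2. *Priors are non-dogmatic: $\Phi(i)(\theta)>0$ for all $i$ and $\theta$.*

Both belong to Camargo's model, and his other numbered assumptions are not needed. After a positive affine change of units, we may take $0\le r\le1$.

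## 3 Preliminaries

Write $x_t=(y_t,b_t)$ for the observation in period $t$ and $h_t=(a_0,x_0,\dots,a_{t-1},x_{t-1})$ for the history. A strategy $f=\{f_t\}_{t\ge1}$ maps histories measurably into distributions on $A$.

Let $m_t(j,\theta)$ be the fraction of agents who choose $j$ in period $t$ and state $\theta$. Each agent takes $m=\{m_t\}$ as given. Conditional on $\theta$, $h_t$, and $a_t=j$, his observation has law and density
$$\nu_t^\theta(j)=\mu_j(\theta_j)\times m_t(\cdot,\theta),\qquad q_t(y,b\,|\,j,\theta)=g_j(y,\theta_j)\,m_t(b,\theta).$$
A strategy $f$ therefore determines a law $P_\theta$ of play in each state, with expectation $E_\theta$.

For an agent with prior $\pi_0$, let $\pi_t$ be the posterior after $h_t$. Let $U_t(f',h_t)$ be the expectation, under this belief, of $\sum_{s\ge t}\beta^{s-t}r(a_s,y_s)$ when he follows $f'$ from $h_t$ onward. The strategy $f$ is *optimal* if, for every $t\ge1$ and every strategy $f'$,
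$$U_t(f,h_t)\ge U_t(f',h_t)\tag{1}$$
almost surely under $\sum_\theta\pi_0(\theta)P_\theta$. For a non-dogmatic prior, this means almost surely under every $P_\theta$.

**Definition:** *An equilibrium consists of strategies $\{f^i\}$ and fractions $m$ such that $f^i$ is optimal given $\Phi(i)$ and $m$ for almost every $i$, and*
$$m_t(j,\theta)=\int_0^1P^i_\theta(a_t=j)\,di\qquad\text{for all }t,j,\theta.\tag{2}$$

Here $P^i_\theta$ is the law of agent $i$'s play. The definition asks only for sequential rationality on the path of play, so it includes every perfect Bayesian equilibrium (see the Appendix).

## 4 The Individual Learning Problem

Throughout this section, fix a sequence $m$, a non-dogmatic prior $\pi_0$, and an optimal strategy $f$. We show that a mistake requires doubt, compute how doubt evolves, and combine the two facts.

### 4.1 Description and Basic Results

Call $(j,\theta)$ a *mistake* if $r_k(\theta)>r_j(\theta)$ for some action $k$. Since $A$ and $\Theta$ are finite, we can fix $\kappa>0$ such that
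$$(1-\beta)\,[r_k(\theta)-r_j(\theta)]\ge\kappa\qquad\text{whenever } r_k(\theta)>r_j(\theta).$$
For such $j$, $k$, and $\theta$, the states that could justify choosing $j$ over $k$ form the set
$$B=B(j,k,\theta)=\{\theta'\in\Theta:\ \theta'_j\ne\theta_j\ \text{ or }\ r_k(\theta')<r_j(\theta')\}.$$
Note that $\theta\notin B$.

**Lemma 1.** *Let $r_k(\theta)>r_j(\theta)$ and $t\ge1$. Almost surely, $a_t=j$ implies $\pi_t(B)\ge\kappa\,\pi_t(\theta)$.*

The reason is that the agent could choose $k$, invent an outcome for $j$ with law $\mu_j(\theta_j)$, and carry on as if he had chosen $j$. Outside $B$ this loses nothing, and in state $\theta$ it gains.

**Proof:** Given $h_t$, let $w(\theta',y)$ be the expectation of $\sum_{s>t}\beta^{s-t}r(a_s,y_s)$ in state $\theta'$ when $(a_t,y_t)=(j,y)$ and $f$ is followed afterwards. Then $0\le w\le\beta/(1-\beta)$, and $w$ is measurable in $(h_t,y)$.

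The payoff $U_t(f,h_t)$ is the $f_t(h_t)$-average of the payoffs from choosing an action and then resuming $f$. By (1), none of these payoffs exceeds the average, so each one with positive weight equals it. Hence, almost surely on $\{a_t=j\}$,
$$U_t(f,h_t)=\sum_{\theta'}\pi_t(\theta')\Big[r_j(\theta')+\int w(\theta',y)\,\mu_j(dy|\theta'_j)\Big].$$

For $y\in Y$, let $f^y$ choose $k$ in period $t$ and then follow $f$ with the entry $(a_t,y_t)$ of the history overwritten by $(j,y)$. Given the state, the true values of $a_t$ and $y_t$ affect neither the meetings nor the outcomes of later actions. So
$$U_t(f^y,h_t)=\sum_{\theta'}\pi_t(\theta')\big[r_k(\theta')+w(\theta',y)\big].$$

Apply (1) to each $f^y$ and integrate over $y$ with respect to $\mu_j(\theta_j)$. By Fubini's theorem, $\sum_{\theta'}\pi_t(\theta')G(\theta')\le0$ almost surely on $\{a_t=j\}$, where
$$G(\theta')=r_k(\theta')-r_j(\theta')+\int w(\theta',y)\,\mu_j(dy|\theta_j)-\int w(\theta',y)\,\mu_j(dy|\theta'_j).$$
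Outside $B$ the integrals cancel and $G\ge0$. Moreover, $G(\theta)\ge\kappa/(1-\beta)$. On $B$ we have $G\ge-1-\beta/(1-\beta)=-1/(1-\beta)$. Therefore $\kappa\,\pi_t(\theta)-\pi_t(B)\le0$. □

### 4.2 Learning

Under $P_\theta$, the densities $q_t(x_t|a_t,\theta)$, and hence the beliefs $\pi_t(\theta)$, are almost surely positive. Bayes' rule gives
$$\frac{\pi_{t+1}(\theta')}{\pi_{t+1}(\theta)}=\frac{\pi_t(\theta')}{\pi_t(\theta)}\cdot\frac{q_t(x_t|a_t,\theta')}{q_t(x_t|a_t,\theta)} .$$
Take square roots and integrate over $x_t$, whose density is $q_t(\cdot|a_t,\theta)$. The result is
$$E_\theta\left[\sqrt{\frac{\pi_{t+1}(\theta')}{\pi_{t+1}(\theta)}}\ \middle|\ h_t,a_t\right]=\sqrt{\frac{\pi_t(\theta')}{\pi_t(\theta)}}\ \rho\big(\nu_t^\theta(a_t),\nu_t^{\theta'}(a_t)\big).\tag{3}$$
The affinity has one factor for the agent's own outcome and one for his meeting:
$$\rho\big(\nu_t^\theta(j),\nu_t^{\theta'}(j)\big)=\rho\big(\mu_j(\theta_j),\mu_j(\theta'_j)\big)\cdot\sum_{b\in A}\sqrt{m_t(b,\theta)\,m_t(b,\theta')}.\tag{4}$$

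### 4.3 Characterization

Measure the agent's initial doubt about $\theta$ by
$$C(\pi_0,\theta)=\sum_{\theta'\ne\theta}\sqrt{\frac{\pi_0(\theta')}{\kappa\,\pi_0(\theta)}} .$$
This number is finite and does not depend on $m$.

**Theorem 1.** *Let $r_k(\theta)>r_j(\theta)$, and put $\rho_t=\max_{\theta'\in B}\rho\big(\nu_t^\theta(j),\nu_t^{\theta'}(j)\big)$, with $\rho_t=0$ if $B$ is empty. Then:*

*(a) $P_\theta(a_t=j)\le C(\pi_0,\theta)$ for every $t\ge1$;*

*(b) $\sum_{t\ge1}(1-\rho_t)\,P_\theta(a_t=j)\le C(\pi_0,\theta)$.*

By (a), an agent who starts out nearly sure of the truth is unlikely to err at any given date. By (b), no agent persists in a mistake over dates at which making it is uniformly informative about all the states that could justify it.

**Proof:** Let
$$W_t=\sum_{\theta'\in B}\sqrt{\frac{\pi_t(\theta')}{\kappa\,\pi_t(\theta)}} .$$
Since $W_t^2\ge\pi_t(B)/(\kappa\,\pi_t(\theta))$, Lemma 1 gives $W_t\ge I_{\{a_t=j\}}$ almost surely for $t\ge1$. For $\theta'\in B$, the affinity in (3) is at most one, and it is at most $\rho_t$ when $a_t=j$. Summing (3) over $B$ and taking expectations,
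$$E_\theta W_{t+1}\le E_\theta W_t-(1-\rho_t)\,E_\theta\big[W_tI_{\{a_t=j\}}\big]\qquad(t\ge0).\tag{5}$$
Hence $P_\theta(a_t=j)\le E_\theta W_t\le W_0\le C(\pi_0,\theta)$ for $t\ge1$, which is (a). Also by (5),
$$(1-\rho_t)\,P_\theta(a_t=j)\le E_\theta W_t-E_\theta W_{t+1}\qquad(t\ge1).$$
Summing over $t$ gives (b). □

## 5 Long Run Behavior

As in Camargo (2006), the *full support assumption* requires that every nonempty open subset of $\Pi^d$ contain the priors of a positive measure of agents. His Theorem 2 is the case $N=2$, without ties, of the following result.

**Theorem 2.** *Under the full support assumption, in every equilibrium and every state, the fraction of agents who choose an action with the highest expected reward converges to one.*

To see the argument in a small case, let the expected reward of action 1 be $0.1$ or $0.3$, and let that of action 2 be $0.2$ or $0.4$. In state $(0.3,0.2)$, confident agents keep action 1 in use. Anyone who persists with action 2 learns that it pays $0.2$, so he must suspect that the state is $(0.1,0.2)$. His meetings dispel this suspicion unless action 1 also stays in use in state $(0.1,0.2)$. It cannot, because its users there would learn that nothing pays less.

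**Proof of Theorem 2:** The arrays $m_t$ lie in the compact set $[0,1]^{A\times\Theta}$. So it suffices to show that if $m_t\to\bar m$ along an infinite set $T$ of periods, then $\bar m(j,\theta)=0$ for every mistake $(j,\theta)$. Suppose not. Among the mistakes with $\bar m(j,\theta)>0$, choose one for which $r_j(\theta)$ is smallest.

*Step 1: some action $k$ that is best in state $\theta$ has $\bar m(k,\theta)>0$.* The set
$$\{\pi\in\Pi^d:\ \pi(\theta)>0,\ C(\pi,\theta)<1/N\}$$
is open in $\Pi^d$ and contains the point mass on $\theta$. It therefore contains the priors of a mass $\alpha>0$ of agents. By Theorem 1(a), in every period $t\ge1$ almost every such agent picks each inferior action with probability at most $1/N$. He thus picks a best action with probability at least $1/N$. By (2), the best actions have total share at least $\alpha/N$ in every such period, and hence under $\bar m$.

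*Step 2: for these $j$, $k$, and $\theta$, the limit of $\rho_t$ along $T$ is less than one.* Let $\theta'\in B(j,k,\theta)$. If $\theta'_j\ne\theta_j$, the first factor in (4) is a constant less than one. Otherwise,
$$r_k(\theta')<r_j(\theta')=r_j(\theta),$$
so $(k,\theta')$ is a mistake with a smaller reward than $(j,\theta)$. By minimality, $\bar m(k,\theta')=0<\bar m(k,\theta)$. The distributions $\bar m(\cdot,\theta)$ and $\bar m(\cdot,\theta')$ then differ, and the second factor in (4) converges along $T$ to their affinity, which is less than one. The claim follows because $B$ is finite.

*Step 3: contradiction.* By Step 2 and Theorem 1(b), $P^i_\theta(a_t=j)\to0$ along $T$ for almost every agent $i$. Bounded convergence in (2) gives $\bar m(j,\theta)=0$, contrary to the choice of $(j,\theta)$. □

## 6 Conclusion

Camargo's theorem reduces to inequality (5). That $E_\theta W_t$ never increases keeps the best action in use among agents who start out nearly right. That it can fall by only a finite amount removes the inferior actions, beginning with the worst. Diversity of priors enters only in Step 1, and only through the presence, for each state, of a positive mass of agents who are sufficiently confident in it.

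## References

[1] AOYAGI, M. (1998). "Mutual Observability and the Convergence of Actions in a Multi-Person Two-Armed Bandit Model", *Journal of Economic Theory*, **82**, 405–424.

[2] BALA, V. and S. GOYAL (1998). "Learning from Neighbours", *Review of Economic Studies*, **65**, 595–621.

[3] BANKS, J. and R. SUNDARAM (1992). "Denumerable-Armed Bandits", *Econometrica*, **60**, 1071–1096.

[4] BLACKWELL, D. (1953). "Equivalent Comparisons of Experiments", *Annals of Mathematical Statistics*, **24**, 265–272.

[5] CAMARGO, B. (2006). "Learning in Society", working paper, University of Western Ontario, July 3.

[6] CAMARGO, B. (2014). "Learning in Society", *Games and Economic Behavior*, **87**, 381–396.

[7] CUNHA, D. and D. MONTE (2023). "Diversity Fosters Learning in Environments with Experimentation and Social Learning", MPRA Paper No. 117095.

[8] KAKUTANI, S. (1948). "On Equivalence of Infinite Product Measures", *Annals of Mathematics*, **49**, 214–224.

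[9] ROSENBERG, D., E. SOLAN, and N. VIEILLE (2009). "Informational Externalities and Emergence of Consensus", *Games and Economic Behavior*, **66**, 979–994.

[10] ROTHSCHILD, M. (1974). "A Two-Armed Bandit Theory of Market Pricing", *Journal of Economic Theory*, **9**, 185–202.

[11] WALKER, S. (2004). "New Approaches to Bayesian Consistency", *Annals of Statistics*, **32**, 2028–2043.

[12] ZHAO, Z. (2026). "Social Learning against Garbling", arXiv:2608.16599.

## Appendix

This appendix only compares definitions. Let $F^*$ be a perfect Bayesian equilibrium in the sense of Camargo (2006). Let $f^i=F^*(i)(\Phi(i))$ be the strategy that agent $i$ uses at his own prior. Equation (2) is then Camargo's definition of the population fractions.

His optimality requirement is that, for almost every $i$, the strategy $f^i$ maximize $U_1(\cdot,h_1)$ after every $h_1$. If $\beta>0$, this implies (1). Indeed, suppose that (1) fails for some $t$ and $f'$ on a set $D$ of histories with positive probability. Switching to $f'$ from period $t$ onward whenever $h_t\in D$ raises the expectation of $U_1$ by
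$$\beta^{t-1}\,E\big[\big(U_t(f',h_t)-U_t(f^i,h_t)\big)I_D\big]>0,$$
which is impossible.

If $\beta=0$, the sequential rationality that Camargo's definition is meant to express (see his footnote 3) has to be imposed in every period, as it is in (1). Maximizing $U_1$ alone would leave all play after period one unrestricted, and no convergence theorem could hold.

Finally, Camargo's displayed objective weights the states after $h_1$ by $\pi_0$, whereas his Section 4 updates on the period-zero outcome, as we do. The proof covers the first reading as well. Fix $h_1$, set $\pi_1=\pi_0$, and run the switching argument above and our Section 4 from period one, conditionally on $h_1$. Since $W_1\le C(\pi_0,\theta)$, both bounds of Theorem 1 hold for each $h_1$, and therefore after averaging over $h_1$. Section 5 uses optimality only through these bounds.
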